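\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{On the Exact Cost of Discernibility in Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For i.i.d.\ observations, a pointwise consistent sequence of tests can be replaced by a discernible one, which almost surely makes finitely many errors. We determine how many observations this replacement costs, with no assumptions on the hypotheses. If the given tests have error probability at most $\eps$ from sample size $N$ on, the errors can be made to stop, with high probability, by time $cN\log\log N$. We identify the optimal constant $c$ through an extremal problem for two simple hypotheses. It is strictly smaller than the constant given by voting over blocks. For error probabilities tending to zero we obtain, under regularity conditions on the rates, a necessary and sufficient integral test for the times of the last error that can always be guaranteed. We also give a criterion for each individual problem, exact up to a factor arbitrarily close to one in the sample size.
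\end{abstract}

\subjclass[2020]{62F03, 62G10, 62G20, 60F15}
\keywords{hypothesis testing, consistency, discernibility, integral test}

\maketitle

\section{Introduction}

A sequence of tests is pointwise consistent if its error probability tends to zero under each distribution of the model. It is discernible if it almost surely makes only finitely many errors. Ermakov \cite[Theorem 3.3]{er} proved that, for i.i.d.\ observations and arbitrary hypotheses, tests of the second kind exist whenever tests of the first kind do. The theorem does not say when the errors stop. The goals of this paper are

-- to find the best bound on the time of the last error that follows from the error probabilities of the given tests,

-- to decide which bounds are attainable for a given pair of hypotheses.

The qualitative theory is well developed. Pfanzagl \cite{pf} treated uniform consistency, and Dembo and Peres \cite{dp} gave topological conditions for discernibility. The implication above is also in Nobel \cite{no}. Boeken, Skapinakis, Genin and Mooij \cite{bo} extended it to finite-precision tests. They vote over blocks of length $\log n$, so tests that are reliable from sample size $N$ yield a guarantee from about $e^N$. Ramdas \cite{ra} characterized the existence of power-one tests, and their optimal expected sample size when the distribution is fixed and the level tends to zero.

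We study the other regime, in which $N\to\infty$. Here an iterated logarithm is to be expected. Farrell \cite{fa} found it, with its exact constant, for one-parameter exponential families. Lower bounds for general hypotheses, and upper bounds under additional conditions, are given by Agrawal, Ram and Ramdas \cite{arr}. Corenflos \cite{co} studies an iterated-logarithm cost for log-optimal e-processes. The order $N\log\log N$ follows from the standard device of repeating a test at geometrically spaced times (see \cite{dr,dk}), and we do not claim it as new. Our results are the following.

Suppose the given tests have error probability at most $\eps<1/2$ from sample size $N$ on. Then the errors can be made to stop by time $cN\log\log N$ if $c>1/D(\eps)$, and in general they cannot if $c<1/D(\eps)$ (Theorem \ref{t1}). Here $D(\eps)$ is the least Kullback--Leibler information with which a large sample can separate two \emph{simple} hypotheses with errors $\eps$. Thus the size of the hypotheses and of the sample space does not enter the constant. The proof rests on a large deviation bound for $U$-statistics that is uniform in their order.

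Suppose next that the error probability at sample size $n$ is $\eps_n\to0$, and that $d_n$ extra observations are allowed. Put $p_n=\eps_n^{1+d_n/n}$. Under regularity conditions on these sequences, the extra observations suffice in every problem if and only if
\[
\sum_n p_n\Big(\frac{\log(1/p_n)}{n}+\frac1{d_n+1}\Big)<\infty
\]
(Theorem \ref{t3}). The first term has the form of the classical tests for sums \cite{erd} and minima \cite{rs}. The second accounts for problems in which the information arrives abruptly at certain sample sizes.

These two results concern the worst case. For an individual problem we show that discernibility is governed by the series $\sum_n e_n/n$, where $e_n$ are error probabilities of fixed-sample tests (Theorems \ref{t4} and \ref{t5}). To our knowledge the constant, the integral test and this criterion are new.

Section 2 contains the definitions and three lemmas. Section 3 gives the sharp links between consistency and discernibility. Section 4 treats individual problems, with signal detection as an example. The counterexamples and the properties of $D(\eps)$ are in the Appendix.

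We write $\KL(Q\|P)$ for the Kullback--Leibler divergence and $\kl(v,u)$ for its value on Bernoulli laws with means $v$ and $u$. The letter $C$ denotes constants that may change from line to line. Conditions on sequences are required only for large $n$.

\section{Preliminaries}

\subsection{General setup. Definitions of consistency and discernibility with rates}

Let $X_1,X_2,\dots$ be i.i.d.\ with law $P$ on a measurable space $(\Omega,\mathfrak B)$. We test $H_0:P\in\Theta_0$ against $H_1:P\in\Theta_1$, where $\Theta_0$ and $\Theta_1$ are disjoint. Put $i(P)=i$ for $P\in\Theta_i$. A test is a measurable map $K_n:\Omega^n\to[0,1]$, and its error probability is
\[
e(P,K_n)=E_P|K_n-i(P)|.
\]

As in \cite{er}, we represent the hypotheses as increasing unions $\Theta_i=\bigcup_n\Theta_{in}$. We call this a \emph{nested problem} and put $\Psi_n=\Theta_{0n}\cup\Theta_{1n}$.

Let $0<\eps_n<1/2$. The problem is \emph{consistent with errors $\eps_n$} if there are tests such that $e(P,K_n)\le\eps_n$ for all $P\in\Psi_n$.

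Let $m_n\ge n$ be a nondecreasing real sequence, and put $M_n=\lceil m_n\rceil$. The problem is \emph{discernible with deadlines $m_n$} if there are tests $L_t:\Omega^t\to\{0,1\}$ such that
\begin{equation}\label{def}
\gamma_n:=\sup_{P\in\Psi_n}P\big(L_t\ne i(P)\text{ for some }t\ge m_n\big)\to0.
\end{equation}
Each $P\in\Theta_0\cup\Theta_1$ belongs to $\Psi_n$ for all large $n$. Hence such tests are discernible in the usual sense.

The deadlines $m_n$ are \emph{admissible for $\eps_n$} if every nested problem that is consistent with errors $\eps_n$, on any sample space, is discernible with deadlines $m_n$.

\subsection{Basic technique}

For measurable $F:\Omega^n\to[0,1]$ and $m\ge n$, let $U_m(F)$ be the average of $F(X_{s_1},\dots,X_{s_n})$ over all $n$-tuples of distinct indices from $\{1,\dots,m\}$.

\begin{lemma}\label{l1}
{\sl i.} If $E_PF\le u$ and $0<u\le\delta\le1/3$, then
\[
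P(U_m(F)\ge1-\delta)\le u^{(1-3\delta)m/n}.
\]

{\sl ii.} Let $0<I<\infty$ and $\delta>0$. Suppose $\KL(Q\|P)\ge I$ for every probability measure $Q$ with $E_QF\ge1/2$. Then, for every integer $J\ge1$ with $Jn<m$,
\[
P(U_m(F)\ge1-\delta)\le\exp\big\{-(m-Jn)\,I\,\big(1-2\delta-\sqrt{2nI/J}\,\big)\big\}.
\]
\end{lemma}

Part {\sl i} is a known type of bound, see \cite{ho,gl}. In both parts we condition on the rare event, following Csisz\'ar \cite{cs}. In part {\sl ii} we also condition on some observations to make the others nearly independent. This idea comes from correlation rounding \cite{rt} and finite de Finetti theorems \cite{bgk}.

\begin{proof}
Let $A=\{U_m(F)\ge1-\delta\}$, and assume $P(A)>0$. The measure $\nu=P^m(\cdot\mid A)$ is exchangeable, so
\begin{equation}\label{mean}
E_\nu F(X_{s+1},\dots,X_{s+n})=E_\nu U_m(F)\ge1-\delta,\qquad 0\le s\le m-n.
\end{equation}
Let $\nu_s$ be the law of the first $s$ coordinates, and put $H_s=\KL(\nu_s\|P^s)$. Then $H_0=0$ and $H_m=-\log P(A)$.

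Let $Q_s$ be the conditional law under $\nu$ of $X_{s+1}$ given $X_1,\dots,X_s$. It exists, being given by a ratio of marginal densities. By the chain rule,
\[
\Delta_s:=H_{s+1}-H_s=E_\nu\KL(Q_s\|P),\qquad 0\le s<m.
\]
Exchangeability gives $Q_s=E_\nu[Q_{s+1}\mid X_1,\dots,X_s]$. By convexity of the divergence, $0\le\Delta_0\le\Delta_1\le\dots\le\Delta_{m-1}$.

{\sl i.} It follows that $H_m\ge(m/n)H_n$. Put $\ell=\log(1/u)>1$. By \eqref{mean} and the data processing inequality,
\[
H_n\ge\kl(1-\delta,u)\ge(1-\delta)\ell-\delta-\delta\log(1/\delta)\ge(1-3\delta)\ell.
\]

{\sl ii.} We have $H_m\ge(m-Jn)\Delta_{Jn}$, so we may assume $\Delta_{Jn}\le I$. Then some $s\in\{0,n,\dots,(J-1)n\}$ satisfies $\Delta_{s+n}-\Delta_s\le I/J$. Let $R$ be the conditional law of $(X_{s+1},\dots,X_{s+n})$ given $X_1,\dots,X_s$. All its one-dimensional marginals equal $Q_s$. Therefore
\[
E_\nu\KL(R\|Q_s^n)=H_{s+n}-H_s-n\Delta_s\le nI/J.
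\]
By \eqref{mean} and the inequalities of Pinsker and Jensen,
\[
E_\nu\int(1-F)\,dQ_s^n\le\delta+\sqrt{nI/(2J)}.
\]
By Markov's inequality, $\int F\,dQ_s^n\ge1/2$ with $\nu$-probability at least $1-2\delta-\sqrt{2nI/J}$. On this event $\KL(Q_s\|P)\ge I$. Hence $\Delta_{Jn}\ge\Delta_s\ge I(1-2\delta-\sqrt{2nI/J})$.
\end{proof}

Our tests change their decision only on strong evidence. They are built from \emph{verdicts} with values $0$, $1$ and $*$, where $*$ means no decision. Only the probabilities of wrong verdicts need to be summable.

\begin{lemma}\label{l2}
Let $a_1<a_2<\dots$ be integers, and put $n_j=a_{j+1}-1$. Let $V_j\in\{0,1,*\}$ be a statistic of the first $M_{a_j}$ observations. Suppose that, for all $P\in\Psi_{n_j}$,
\[
P(V_j\ne i(P))\le x_j,\qquad P(V_j=1-i(P))\le y_j,
\]
where $x_j\to0$ and $\sum_j y_j<\infty$. Then the problem is discernible with deadlines $m_n$.
\end{lemma}

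\begin{proof}
Put $L_t=V_j$ for the largest $j$ with $M_{a_j}\le t$ and $V_j\ne*$. If there is no such $j$, put $L_t=0$. Let $a_j\le n\le n_j$ and $P\in\Psi_n$. If $V_j=i(P)$ and no later verdict equals $1-i(P)$, then $L_t=i(P)$ for all $t\ge m_n$. Thus $\gamma_n\le x_j+\sum_{l>j}y_l$.
\end{proof}

All verdicts will have the same form. Take $\delta<1/2$ and nonnegative functions $F^0,F^1$ of at most $M_{a_j}$ observations with $F^0+F^1\le1$. Put
\begin{equation}\label{ver}
V_j=b\quad\text{if }U_{M_{a_j}}(F^b)\ge1-\delta,\quad b=0,1,\qquad V_j=*\quad\text{otherwise}.
\end{equation}
The cases are disjoint, and Markov's inequality gives
\begin{equation}\label{mar}
P(V_j\ne b)\le E_P(1-F^b)/\delta.
\end{equation}

For lower bounds we use the second moment method. Let $\Theta_{0n}=\{P\}$ for all $n$. A function $Z_n\ge0$ of the first $M_n$ observations is a \emph{minorant of level $n$} if the measure $Z_n\,dP^{M_n}$ is bounded above by a finite mixture of measures $Q^{M_n}$, $Q\in\Theta_{1n}$.

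\begin{lemma}\label{l3}
Suppose there are $\kappa,C>0$ such that, for every $N$, some convex combination $Z$ of minorants of levels at least $N$ satisfies $E_PZ\ge\kappa$ and $E_PZ^2\le C$. Then the problem is not discernible with deadlines $m_n$.
\end{lemma}

\begin{proof}
Given tests $L_t$, let $G=\{L_t=1\text{ for some }t\ge m_N\}$. Then $P(G)\le\gamma_N$. For a minorant of level $n\ge N$ we have $E_PZ_n1_{G^c}\le E_PZ_n1\{L_{M_n}=0\}\le\gamma_n$. The Cauchy--Schwarz inequality gives
\[
\kappa\le E_PZ1_{G^c}+E_PZ1_G\le\sup_{n\ge N}\gamma_n+\sqrt{C\gamma_N}.
\]
This contradicts \eqref{def}.
\end{proof}

\section{Sharp links of consistency and discernibility}

For $0<\eps<1/2$ define
\[
D_n(\eps)=\inf\{n\,\KL(Q\|P):\ E_PK_n\le\eps,\ E_QK_n\ge1-\eps\}.
\]
The infimum is over all sample spaces, all pairs of probability measures $P,Q$ and all tests $K_n$. A triple $(P,Q,K_n)$ satisfying the two constraints is called feasible.

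\begin{lemma}\label{l4}
The limit $D(\eps)=\lim_nD_n(\eps)$ exists, equals $\sup_nD_n(\eps)$ and is continuous in $\eps$. With $\lambda=-\log\eps$ and $\mu=-\log(1-\eps)$,
\begin{equation}\label{bd}
\kl(1-\eps,\eps)<D(\eps)\le\lambda-\mu-\mu\log(\lambda/\mu).
\end{equation}
\end{lemma}

For example, $2.64<D(0.05)<2.74$, and $D(\eps)\sim\log(1/\eps)$ as $\eps\to0$.

\begin{thm}\label{t1}
Let $\eps_n=\eps\in(0,1/2)$ and $m_n=c\,n\log\log n$ with $c>0$.

{\sl i.} If $c>1/D(\eps)$, the deadlines $m_n$ are admissible.

{\sl ii.} If $c<1/D(\eps)$, they are not admissible.
\end{thm}

\begin{proof}[Proof of Theorem \ref{t1} {\sl i}]
By Lemma \ref{l4} we can choose $\eps'\in(\eps,1/2)$, $I_0<D(\eps')$, $r>1$ and $\delta\in(0,1/2)$ such that
\begin{equation}\label{ch}
(c/r)\,I_0\,(1-2\delta)>1.
\end{equation}
Put $\eta=(\eps'-\eps)/2$. For large $j$ define
\[
a_j=\lceil r^j\rceil,\qquad n_j=a_{j+1}-1,\qquad k_j=M_{a_j}/n_j,\qquad l_j=\lfloor k_j^{1/4}\rfloor.
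\]
Since $n_j\le ra_j$, we have $k_j\ge(c/r-o(1))\log j$.

Let $\bar K$ be the mean of the given test $K_{n_j}$ over $l_j$ disjoint blocks of $n_j$ observations. Define $V_j$ by \eqref{ver} with $F^b=1\{|\bar K-b|\le\eps+\eta\}$.

Fix $P\in\Psi_{n_j}$ and put $i=i(P)$. By Chebyshev's inequality, $E_P(1-F^i)\le(4l_j\eta^2)^{-1}$. By \eqref{mar} we may take $x_j=(4l_j\eta^2\delta)^{-1}\to0$.

Now let $Q$ be any probability measure with $E_QF^{1-i}\ge1/2$. For large $j$, Chebyshev's inequality forces $E_Q|K_{n_j}-(1-i)|\le\eps+2\eta=\eps'$. Hence $(P,Q,|K_{n_j}-i|)$ is feasible for $D_{n_j}(\eps')$, and $\KL(Q\|P)\ge I_0/n_j$ for large $j$.

Apply Lemma \ref{l1} {\sl ii} to $F^{1-i}$, which has $l_jn_j$ arguments, with $I=I_0/n_j$ and $J=l_j^2$. We may take
\[
y_j=\exp\Big\{-(k_j-l_j^3)\,I_0\Big(1-2\delta-\sqrt{2I_0/l_j}\Big)\Big\}=\exp\{-k_jI_0(1-2\delta-o(1))\}.
\]
By \eqref{ch}, $\sum_jy_j<\infty$, and Lemma \ref{l2} applies.
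\end{proof}

The tests in this proof are computed from the tests $K_n$ alone, and $x_j,y_j$ depend only on $\eps$ and $c$. Taking $\Theta_{in}=\{P\in\Theta_i:N(P)\le n\}$, with $N(P)$ defined below, gives the following form of Ermakov's theorem.

\begin{cor}\label{c1}
Let $K_n$ be pointwise consistent, let $0<\eps<1/2$, and let $N(P)$ be the least $n$ such that $e(P,K_t)\le\eps$ for all $t\ge n$. For every $c>1/D(\eps)$ there is a discernible sequence $L_t$ with the following property. For each $\gamma>0$ there is $n_0$, depending only on $\eps,c,\gamma$, such that for all $P\in\Theta_0\cup\Theta_1$ and $n\ge\max\{N(P),n_0\}$,
\[
P\big(L_t=i(P)\text{ for all }t\ge c\,n\log\log n\big)\ge1-\gamma.
\]
\end{cor}

If the type I error of $K_n$ tends to zero uniformly, then $N(P)$ is bounded on $\Theta_0$. So the corollary also sharpens Theorem 3.5 of \cite{er}.

\noindent{\sl Remark.} Counting the votes of disjoint blocks leads to the exponent $\kl(1-\eps,\eps)$. By \eqref{bd}, this exponent is not optimal for any $\eps$. We do not have a closed formula for $D(\eps)$, and we do not decide the case $c=1/D(\eps)$.

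We turn to errors tending to zero. Call a positive sequence $z_n$ \emph{slow} if $z_n$ is nondecreasing and $z_n/\sqrt n$ is nonincreasing. Put
\[
\ell_n=\log\frac1{\eps_n},\qquad d_n=m_n-n,\qquad q_n=\frac{m_n\ell_n}{n},\qquad p_n=e^{-q_n}=\eps_n^{m_n/n}.
\]

\begin{thm}\label{t2}
Let $\ell_n\to\infty$ be slow, and let $m_n=c\,n\max\{1,\ell_n^{-1}\log\log n\}$.

{\sl i.} If $c>1$, the deadlines $m_n$ are admissible.

{\sl ii.} If $c=1$ and $\ell_n\le\log\log n$, they are not admissible.
\end{thm}

\begin{proof}[Proof of Theorem \ref{t2} {\sl i}]
Choose $r>1$ and $\delta>0$ with $(1-3\delta)c/r>1$. Let $a_j=\lceil r^j\rceil$, so that $a_j\le n_j\le ra_j\le M_{a_j}$ for large $j$. Use \eqref{ver} with $F^1=K_{n_j}$ and $F^0=1-K_{n_j}$. By \eqref{mar} and Lemma \ref{l1} {\sl i} with $u=\eps_{a_j}$, Lemma \ref{l2} applies with $x_j=\eps_{a_j}/\delta$ and $y_j=(\log a_j)^{-(1-3\delta)c/r}$.
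\end{proof}

Under the next condition the admissible deadlines can be described completely.

\smallskip
\noindent{\bf A.} The sequences $\ell_n$ and $q_n$ are slow, $d_n$ is nondecreasing, $d_{2n}+1\le C(d_n+1)$, and $\eps_nq_n\to0$.
\smallskip

The last requirement holds if $\eps_n\to0$ and $m_n=O(n)$. It also holds if $\eps_n\log\log n\to0$ and $q_n=O(\log\log n)$.

\begin{thm}\label{t3}
Assume A. The deadlines $m_n$ are admissible for $\eps_n$ if and only if
\begin{equation}\label{int}
\sum_n p_n\Big(\frac{q_n}{n}+\frac1{d_n+1}\Big)<\infty.
\end{equation}
\end{thm}

\begin{proof}[Proof of sufficiency]
Condition A implies $q_n\to\infty$ and $q_n=O(\sqrt n)$. Hence $w_n=\min\{d_n+1,n/q_n\}$ lies in $[1,n]$ for large $n$. By \eqref{int}, $\sum_n p_n/w_n<\infty$. Take $a_1$ large and put $a_{j+1}=a_j+\lfloor w_{a_j}\rfloor$.

For $a_j<n\le a_{j+1}$ we have $n\le2a_j$. Therefore $w_n\le Cw_{a_j}$, and also $p_n\ge p_{a_{j+1}}$. There are at least $w_{a_j}/2$ such $n$, so they contribute at least $p_{a_{j+1}}/(2C)$ to $\sum_n p_n/w_n$. Thus $\sum_jp_{a_j}<\infty$.

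Write $a=a_j$ and $q=q_a$. Then
\[
a\le n_j\le\min\{m_a,\ a(1+1/q)\}.
\]
Use \eqref{ver} with $F^1=K_{n_j}$, $F^0=1-K_{n_j}$ and $\delta=1/q$. By \eqref{mar} we may take $x_j=\eps_aq\to0$. Since $\eps_a\le\delta\le1/3$, Lemma \ref{l1} {\sl i} bounds the probability of a wrong verdict by
\[
\exp\Big\{-\Big(1-\frac3q\Big)\frac{\ell_am_a}{n_j}\Big\}\le\exp\Big\{-\frac{q-3}{1+1/q}\Big\}\le e^4p_a=:y_j.
\]
Lemma \ref{l2} completes the proof.
\end{proof}

\noindent{\sl Examples.} In the first two examples $\ell_n\to\infty$ is slow.

1. The deadlines $m_n=n$ are admissible if and only if $\sum_n\eps_n<\infty$. Thus, without extra observations, the Borel--Cantelli condition cannot be weakened even by changing the tests.

2. For $r>1$, the deadlines $m_n=rn$ are admissible if and only if $\sum_n n^{-1}\eps_n^r\log(1/\eps_n)<\infty$.

3. Let $\eps_n=n^{-\tau}$ with $0<\tau<1$. The deadlines $n+n^{1-\tau}(\log n)^s$ are admissible if and only if $s>1$.

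4. Let $\eps_n=(\log n)^{-\tau}$ with $0<\tau<1$. The deadlines
\[
\frac n\tau\Big(1+s\,\frac{\log\log\log n}{\log\log n}\Big)
\]
are admissible if and only if $s>2$.

\section{Discernibility of a given pair of hypotheses}

\subsection{Arbitrary hypotheses}

A particular problem may allow earlier deadlines than those of Section 3. The next theorem describes them by fixed-sample error probabilities alone.

\begin{thm}\label{t4}
Consider any nested problem.

{\sl i.} If it is discernible with deadlines $m_n$, there are tests $K_t$ such that
\begin{equation}\label{sum}
\lim_{n\to\infty}\ \sup_{P\in\Psi_n}\ \sum_{t\ge m_n}\frac{e(P,K_t)}t=0.
\end{equation}

{\sl ii.} If some tests satisfy \eqref{sum}, the problem is discernible with deadlines $rm_n$ for every $r>1$.
\end{thm}

The weights $1/t$ are those of Spitzer's form of the law of large numbers \cite{sp}. They enter here through a converse Borel--Cantelli inequality.

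\begin{lemma}\label{l5}
For each $t$, let $A_t$ be an event that depends symmetrically on $X_1,\dots,X_t$. Put $\Sigma=\sum_tP(A_t)/t$. Then $P(\bigcup_tA_t)\ge\Sigma/(\Sigma+4)$, where the ratio is $1$ if $\Sigma=\infty$.
\end{lemma}

\begin{proof}
It suffices to treat finitely many nonempty events. Let $f$ be a bounded symmetric function of $X_1,\dots,X_t$. Let $\sigma_k^2$ be the total variance of the terms of order $k$ in its Hoeffding decomposition. For $s\le t$ we have the known bound (see \cite{dks})
\[
\operatorname{Var}E[f\mid X_1,\dots,X_s]=\sum_{k=1}^t\binom sk\binom tk^{-1}\sigma_k^2\le\frac st\operatorname{Var}f.
\]
Hence $\operatorname{Cov}(1_{A_s},1_{A_t})\le\sqrt{(s/t)P(A_s)P(A_t)}$.

Put $Y=\sum_t1_{A_t}/t$ and $z_t=\sqrt{P(A_t)/t}$. The inequalities of Cauchy--Schwarz and Hardy give
\[
\operatorname{Var}Y\le2\sum_tz_t\,\frac1t\sum_{s\le t}z_s\le4\sum_tz_t^2=4\Sigma.
\]
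Since $EY=\Sigma$, the claim follows from $(EY)^2\le P(Y>0)\,EY^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
{\sl i.} Let $L_t$ satisfy \eqref{def}, and put $K_t=1\{U_t(L_t)>1/2\}$. Fix $P\in\Psi_n$ and put $i=i(P)$. Let $G$ be the event that $L_t\ne i$ for some $t\ge m_n$.

Let $\mathcal S_t$ be the $\sigma$-field of events invariant under permutations of the first $t$ observations. These $\sigma$-fields decrease. For $t\ge m_n$,
\[
|U_t(L_t)-i|=E_P[\,|L_t-i|\mid\mathcal S_t]\le P(G\mid\mathcal S_t).
\]
The maximal inequality for reverse martingales gives
\begin{equation}\label{doob}
P(K_t\ne i\text{ for some }t\ge m_n)\le2\gamma_n.
\end{equation}
The events $\{K_t\ne i\}$ are symmetric. By Lemma \ref{l5}, the sum in \eqref{sum} is at most $8\gamma_n/(1-2\gamma_n)$ once $\gamma_n<1/2$.

{\sl ii.} Put $L_t=1$ if the mean of $K_s$ over the integers $s\in[t/r,t]$ exceeds $1/2$, and $L_t=0$ otherwise. There are at least $t(1-1/r)$ such integers. So an error at some time $t\ge rm_n$ implies
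\[
\sum_{s\ge m_n}\frac{|K_s-i(P)|}s\ge\frac12\Big(1-\frac1r\Big).
\]
Markov's inequality and \eqref{sum} finish the proof.
\end{proof}

\subsection{Simple hypothesis}

Let $\Theta_{0n}=\{P\}$ for all $n$. Define the minimax type I error
\[
\alpha_n(\beta)=\inf\{E_PK_n:\ e(Q,K_n)\le\beta\text{ for all }Q\in\Theta_{1n}\}.
\]

\begin{thm}\label{t5}
If the problem is discernible with deadlines $n$, then
\begin{equation}\label{wi}
\sum_n\alpha_n(\beta)/n<\infty\quad\text{for every }\beta>0.
\end{equation}
If \eqref{wi} holds, the problem is discernible with deadlines $rn$ for every $r>1$.
\end{thm}

\begin{proof}
By \eqref{doob}, the tests of Theorem \ref{t4} {\sl i} satisfy $\alpha_n(\beta)\le e(P,K_n)$ for large $n$. This proves \eqref{wi}.

Conversely, a diagonal argument gives $\beta_n\to0$ with $\sum_n\alpha_n(\beta_n)/n<\infty$. For large $j$, let $t_j$ minimize $\alpha_n(\beta_n)$ over the integers in $[r^{j/2},r^{(j+1)/2})$. The sum of $1/n$ over this interval tends to $\frac12\log r$. Hence $\sum_j\alpha_{t_j}(\beta_{t_j})<\infty$.

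Rounding a test at $1/2$ at most doubles its errors. So there are $\{0,1\}$-valued tests $\phi_j$ on $t_j$ observations with $\sum_jP(\phi_j=1)<\infty$ and with type II errors at most $2\beta_{t_j}$ on $\Theta_{1t_j}$. Choose $j_1<j_2<\dots$ with $\sum_k\beta_{t_{j_k}}<\infty$. For $t_{j_k}\le t<t_{j_{k+1}}$ put
\[
L_t=\max\{\phi_j:\ j\ge j_k,\ t_j\le t\}.
\]
Under $P$ these tests almost surely make finitely many errors.

Let $Q\in\Theta_{1n}$ with $n$ large, and let $j$ be the least index with $t_j\ge n$. Then $t_j\le rn$. If $\phi_j=1$ and $\phi_{j_k}=1$ for all $j_k>j$, then $L_t=1$ for all $t\ge t_j$. The $Q$-probability that this fails is at most $2\beta_{t_j}+2\sum_{k:j_k>j}\beta_{t_{j_k}}$, which tends to zero.
\end{proof}

\noindent{\sl Example. Signal detection.} Let $X_i=\theta+\xi_i$, where $\xi_i$ are independent standard Gaussian sequences. Fix $s,A>0$. We test $\theta=0$ against
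\[
\Theta_{1n}=\Big\{\theta:\ \sum_jj^{2s}\theta_j^2\le1,\ \|\theta\|\ge\rho_n\Big\},\qquad\rho_n^{4+1/s}=\frac{A\log\log n}{n^2}.
\]

Take $k=\lfloor\rho_n^{-1/s}\rfloor$ and the prior with independent symmetric $\theta_j=\pm\rho_n/\sqrt k$ for $j\le k$, and $\theta_j=0$ for $j>k$. The second moment of the mixed likelihood ratio is $\cosh^k(n\rho_n^2/k)\le(\log n)^A$. By the Cauchy--Schwarz inequality, $\alpha_n(1/2)\ge\frac14(\log n)^{-A}$. So for $A\le1$ the problem is not discernible with deadlines $n$.

Now take $k=\lceil(2/\rho_n)^{1/s}\rceil$. Let $T$ be $n$ times the squared norm of the first $k$ coordinates of the sample mean, and reject if $T>k+n\rho_n^2/2$. On $\Theta_{1n}$ the noncentrality of $T$ is at least $3n\rho_n^2/4$, so the type II error tends to zero uniformly by Chebyshev's inequality. Since $P(\chi_k^2>k+x)\le e^{-x^2/(8k)}$ for $0\le x\le k$, the type I error is at most $(\log n)^{-A/C}$ for large $n$, with $C$ depending only on $s$. For $A>C$ the problem is discernible with deadlines $2n$.

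The almost sure separation rate is therefore $(n^{-1}\sqrt{\log\log n})^{2s/(4s+1)}$. Compared with the usual rate $n^{-2s/(4s+1)}$ \cite{is}, discernibility costs a factor of order $\sqrt{\log\log n}$ in the sample size. The same factor appears in adaptation to unknown smoothness \cite{spo}.

\section{Appendix}

In the counterexamples below, $\Theta_{0n}=\{P\}$ for all $n$, and $\Theta_{1n}$ is empty for small $n$.

\begin{proof}[Proof of Lemma \ref{l4}]
Let $(P,Q,K_t)$ be feasible for $D_t(\eps)$, and put $k=\lceil t/n\rceil$. Regarding $k$ observations as one, we obtain a triple feasible for $D_n(\eps)$ with measures $P^k,Q^k$. Hence $D_n(\eps)\le(1+n/t)D_t(\eps)$, and so $\lim_nD_n(\eps)=\sup_nD_n(\eps)$.

For the upper bound in \eqref{bd}, take Bernoulli laws with $P(0)=e^{-\lambda/n}$ and $Q(0)=e^{-\mu/n}$. Let $K_n$ be the indicator that all observations are zero. This triple is feasible, and $n\KL(Q\|P)\to\lambda-\mu-\mu\log(\lambda/\mu)$.

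For continuity, take a small $s>0$ and a triple feasible for $D_n(\eps+s^2)$. Attach to each observation an independent bit, equal to $1$ with probability $s^2/n$ under $P$ and $s/n$ under $Q$. This increases $n\KL$ by at most $s\log(1/s)$. Replace the test by $1$ when some bit equals $1$, and then multiply it by $1-3s^2/\eps$. The new error probabilities are at most
\[
(\eps+2s^2)(1-3s^2/\eps)\qquad\text{and}\qquad(\eps+s^2)e^{-s}+3s^2/\eps.
\]
Both are at most $\eps-s^2$ for small $s$. Thus $D(\eps-s^2)\le D(\eps+s^2)+s\log(1/s)$. Since $D$ is nonincreasing, it is continuous.

By data processing, $D_2(\eps)\ge\kl(1-\eps,\eps)$. Suppose equality holds, and take feasible triples approaching the infimum. Let $B\in\{0,1\}$ be the randomized decision of the test. Put $u=P(B=1)\le\eps$ and $v=Q(B=1)\ge1-\eps$. Since $\kl(v,u)\le2\KL(Q\|P)$, we have $(u,v)\to(\eps,1-\eps)$.

Let $S$ and $S'$ be the log-likelihood ratios of $Q$ to $P$ for $(X_1,X_2)$ and for $B$. Their difference $W=S-S'$ satisfies $E_QW\to0$ and $E_Qe^{-W}\le1$. Hence $E_Q(e^{-W}-1+W)\to0$, and $W\to0$ in $Q$-probability. So the law of $S$ converges to a law supported on exactly two points.

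But $S$ is a sum of two i.i.d.\ terms $S_1,S_2$. Their laws are tight, because $Q(\pm S_1>x)^2\le Q(\pm S>2x)$. The limit is therefore a convolution square. The support of a convolution square has one point or at least three, a contradiction. Thus $D(\eps)\ge D_2(\eps)>\kl(1-\eps,\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1} {\sl ii}]
Choose $\eps'<\eps$ and $I_0>D(\eps')$ with $cI_0<1$. Choose an integer $R\ge2$ such that
\begin{equation}\label{R}
\sum_{h\ge1}\exp\{-2(1/2-\eps')^2R^h\}\le\eps-\eps'.
\end{equation}
Put $t_j=R^j$. Take triples $(P_j,Q_j,\phi_j)$ feasible for $D_{t_j}(\eps')$ with $t_j\KL(Q_j\|P_j)\le I_0$. Let $P=\bigotimes_jP_j$. Obtain $Q^{(j)}$ from $P$ by replacing the $j$th factor with $Q_j$. Put $\Theta_{1n}=\{Q^{(j)}:t_j\le n\}$.

Let $t_j\le n<t_{j+1}$. For each $l<j$, apply $\phi_l$ to the $l$th coordinate on $R^{j-l}$ disjoint blocks, and reject if the mean exceeds $1/2$. If no $l<j$ leads to rejection, apply $\phi_j$ to the $j$th coordinate. By Hoeffding's inequality and \eqref{R}, the problem is consistent with errors $\eps$.

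Let $\Lambda_j$ be the likelihood ratio of $Q^{(j)}$ to $P$ for the first $M_{t_j}$ observations. These variables are independent under $P$. Uniformly in $J<j\le2J$, as $J\to\infty$,
\[
E_{Q^{(j)}}\log\Lambda_j\le M_{t_j}I_0/t_j=(cI_0+o(1))\log J.
\]
The negative part of $\log\Lambda_j$ has $Q^{(j)}$-mean at most $1/e$. By Markov's inequality, $Q^{(j)}(\Lambda_j>J)\le cI_0+o(1)$.

The function $\Lambda_j1\{\Lambda_j\le J\}$ is a minorant of level $t_j$ with second moment at most $J$. The average $Z$ of these $J$ independent functions satisfies $E_PZ\ge1-cI_0-o(1)$ and $E_PZ^2\le2$. Lemma \ref{l3} applies.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{t3} and of Theorem \ref{t2} {\sl ii}]
Put $b_n=\ell_n/n$. This sequence is nonincreasing and tends to zero. If \eqref{int} fails, one of the following two cases occurs.

\smallskip
\noindent{\sl Case 1: $\sum_np_nq_n/n=\infty$.} Here we use only that $\ell_n$ and $q_n$ are slow. So this case also proves Theorem \ref{t2} {\sl ii}, where $q_n=\log\log n$. The example rests on the behaviour of minima described by Robbins and Siegmund \cite{rs}.

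Let $P$ be the standard exponential law, and let $\Theta_{1n}$ consist of its shifts by $b\ge b_n$. The test $1\{\min_{i\le n}X_i\ge b_n\}$ has type I error $\eps_n$ and type II error $0$.

Let $B_n=\{\min_{i\le M_n}X_i\ge b_n\}$. Then $P(B_n)\ge p_n/e$. The function $1_{B_n}/P(B_n)$ is the likelihood ratio of the shift by $b_n$, so it is a minorant of level $n$. Given a large $N$, put
\[
Y=\sum_{n=N}^{N'}\frac{q_n}n1_{B_n},
\]
with $N'$ so large that $E_PY\ge1$.

The sequence $m_n/\sqrt n=q_n\sqrt n/\ell_n$ is nondecreasing. Hence, for $n\le t$,
\[
P(B_t\mid B_n)=e^{-(M_t-M_n)b_t}\le\exp\{1-q_t(1-\sqrt{n/t})\}.
\]
We bound $\sum_{t=n}^{N'}(q_t/t)P(B_t\mid B_n)$ by splitting the terms into three groups.

If $t\le4n$, then $q_n\le q_t\le2q_n$ and $1-\sqrt{n/t}\ge(t-n)/(6n)$. These terms contribute at most $2e(q_n/n)(1+6n/q_n)\le C$.

If $t>4n$ and $q_t\le\sqrt{t/n}$, then $P(B_t\mid B_n)\le e^2p_t\le e^3P(B_t)$. These terms contribute at most $e^3E_PY$.

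If $t>4n$ and $q_t>\sqrt{t/n}$, the term is at most $(q_t/t)e^{1-q_t/2}\le C/(tq_t^2)\le Cn/t^2$. These terms contribute at most $C$.

Thus $E_PY^2\le CE_PY(1+E_PY)\le C(E_PY)^2$. Lemma \ref{l3} applies to $Z=Y/E_PY$.

\smallskip
\noindent{\sl Case 2: $\sum_np_n/(d_n+1)=\infty$.} Take $a_1$ large, and put $N_j=M_{a_j}$ and $a_{j+1}=N_j+1$. The interval $[a_j,N_j]$ contains at most $d_{a_j}+2$ integers. By monotonicity it contributes at most $2p_{a_j}$ to the series. Hence $\sum_jp_{a_j}=\infty$.

We construct alternatives that become easy to detect one observation after their deadline. For this we use random polynomials, as in Shamir's secret sharing scheme \cite{sh}. Let $\mathbb F_j$ be a finite field with $|\mathbb F_j|\ge(2^je^2)^{N_j+1}$. One observation is a sequence $(Y^j,S^j,T^j)_{j\ge1}$. Under $P$ all its components are independent, $Y^j$ is standard exponential, and $S^j,T^j$ are uniform on $\mathbb F_j$.

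Let $g$ be a polynomial over $\mathbb F_j$ of degree less than $N_j$. Obtain $Q_{j,g}$ from $P$ by shifting $Y^j$ by $b_{a_j}$ and setting $T^j=g(S^j)$. Let $\Theta_{1n}$ consist of all $Q_{j,g}$ with $a_j\le n$.

Let $a_j\le t\le N_j$. Put $K_t=1$ if, for some $l<j$, all $t$ observed pairs $(S^l,T^l)$ lie on the graph of a polynomial of degree less than $N_l$. Otherwise put
\[
K_t=(1-\eps_t)\,1\{\min_{i\le t}Y_i^j\ge b_{a_j}\}.
\]
The type II error is at most $\eps_t$ on $\Theta_{1t}$.

For $l<j$ we have $t\ge N_l+1$. By a union bound, the $P$-probability that some polynomial fits is at most
\[
|\mathbb F_l|^{N_l-t}\le|\mathbb F_l|^{-t/(N_l+1)}\le2^{-l}e^{-2t}.
\]
Also $e^{-tb_{a_j}}\le\eps_t$ and $e^{-2t}\le\eps_t^2$. So the type I error is at most $\eps_t^2+(1-\eps_t)\eps_t=\eps_t$. The problem is consistent with errors $\eps_n$.

Let $B_j=\{\min_{i\le N_j}Y_i^j\ge b_{a_j}\}$, so that $P(B_j)\ge p_{a_j}/e$. Let $G_j$ be the event that $S_1^j,\dots,S_{N_j}^j$ are distinct. Then $P(G_j)\ge1-N_j^2/|\mathbb F_j|\ge1/2$.

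For uniformly random $g$, the values at $N_j$ distinct points are independent and uniform. Hence, on $G_j$, the uniform mixture of the measures $Q_{j,g}^{N_j}$ has density $1_{B_j}/P(B_j)$ with respect to $P^{N_j}$. So $Z_j=1_{B_j\cap G_j}/P(B_j)$ is a minorant of level $a_j$.

The $Z_j$ are independent under $P$, with $1/2\le E_PZ_j\le1$ and $E_PZ_j^2\le1/P(B_j)$. Take a finite set of arbitrarily large indices with $\Sigma=\sum_jP(B_j)\ge1$. Then $Z=\Sigma^{-1}\sum_jP(B_j)Z_j$ satisfies $E_PZ\ge1/2$ and $E_PZ^2\le1+1/\Sigma\le2$. Lemma \ref{l3} applies.
\end{proof}

\end{document}
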